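# Polynomial-Size Symmetry Breaking via Short Definitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-equivariant model can be specialised to a subgroup $G\le S_n$ by giving it a graph whose symmetries are those of $G$. The usual construction of this graph captures only the 2-closure of $G$. We show that if the orbits of $G$ have bounded size, an exact graph can be computed from generators in polynomial time. It uses virtual nodes that carry symmetries of their own. Without such hidden symmetries, exponential size is necessary even for orbits of size four.

The construction is a case of a general theorem. For every finite algebra with few subpowers, each subpower has a primitive positive definition, over one fixed relation, that can be written down from generators in polynomial time. This proves the conjecture of Bulín and Kompatscher that few subpowers is equivalent to short definitions. It also puts the subpower membership problem in P for all these algebras, including all finite Mal'cev algebras. The main tool is a local-to-global theorem for modules over the category of finite sets.

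## 1 Introduction

Goel et al. (2026) introduce the Any-Subgroup Equivariant Network (ASEN), which imposes a symmetry group $G\le S_n$ through an auxiliary input. Given generators of $G$, they colour pairs of nodes by their orbits. This is fast, but it has two weaknesses. (I) The resulting automorphism group is the 2-closure of $G$, which can be much larger than $G$. (II) Repairing this with $K$-tuples costs $n^K$, and $K$ may have to be linear in $n$. Both problems already occur for binary linear codes acting on disjoint pairs of nodes.

We ask whether an exact input can be found efficiently when virtual nodes are allowed. If the orbits of $G$ have size at most $b$, then $G$ is a subgroup of a power of $S_b$. A suitable graph can then be built from any description of $G$ by local constraints and auxiliary variables, that is, from a *primitive positive (pp) definition*. We need such a definition to be short.

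This is an instance of a general problem. Short pp-definitions can exist only if there are few relations to define, a property called *few subpowers*. Bulín and Kompatscher (2023) conjectured that this counting obstruction is the only one. In this work we prove their conjecture with an explicit formula. Our contributions are as follows.

- We prove that for every finite algebra with few subpowers, a formula of polynomial size defines the subpower generated by any given tuples (Theorem 1, Corollary 2).
- We deduce that subpower membership is in P for these algebras (Corollary 3). This answers a question of Willard (2007) for Mal'cev algebras, and of Idziak et al. (2010) in general.
- We obtain exact polynomial-size symmetry-breaking graphs for all groups with bounded orbits (Theorem 4). We show that hidden symmetries are essential for this (Proposition 5).

## 2 Related Work

**Symmetry Breaking.** Every permutation group is induced by the automorphism group of some larger graph (Bouwer, 1969), but the classical construction grows with $|G|$. Jaffke et al. (2020) study such embeddings into restricted graph classes. Our translation from formulas to graphs follows the gadgets of Cai et al. (1992).

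**Short Definitions.** Berman et al. (2010) characterised few subpowers by edge terms. Kearnes and Szendrei (2012) did so by parallelogram terms. Aichinger et al. (2014) proved that finitely many relations then define all others, without a polynomial length bound. Bulín and Kompatscher (2023) proved their conjecture for algebras that generate a residually finite variety, and on three-element domains. Kalampakas (2026) treats a further special family. The residual finiteness hypothesis already fails for the dihedral group of order eight.

**Subpower Membership.** The problem is in P for groups (Furst et al., 1980) and can be EXPTIME-complete in general (Kozik, 2008). It is in NP for Mal'cev algebras (Mayr, 2012) and for algebras with few subpowers (Bulatov et al., 2019). Those two papers, and Kompatscher (2024), give polynomial algorithms in special cases. Our abelian step uses a form of the difference clonoids of Kompatscher (2024). Our nonabelian step follows Kearnes and Szendrei's analysis of critical relations.

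**Modules over Finite Sets.** We use the Noetherianity theorem of Sam and Snowden (2017). The strategy of mapping a module to a simpler one, with smaller kernel and cokernel, comes from the theory of FI-modules (Nagpal, 2015). The idempotents in Lemma 10 are the classical cross-effects (see Pirashvili, 2000).

## 3 Method

### 3.1 General method

Let $\mathbf A$ be a finite algebra on the set $A$, with operations of positive arity. A *subpower* is a subset of some $A^n$ that is closed under the operations, applied coordinatewise. The algebra has *few subpowers* if $A^n$ contains at most $2^{\mathrm{poly}(n)}$ of them. Examples include lattices and all *Mal'cev algebras*, which have a term with $p(x,x,y)=p(y,x,x)=y$. Groups, rings and quasigroups are Mal'cev algebras. A *pp-definition* is an existentially quantified conjunction of atomic formulas, with equality allowed.

For a nonempty finite set $Z$, let $F(Z)$ be the set of term operations $A^Z\to A$. It is a subpower with coordinates indexed by $A^Z$.

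Given $g_1,\dots,g_m\in A^n$, put $X=[m]$ and define the *rows* $a_i:X\to A$ by $a_i(x)=g_x(i)$. The subpower generated by the $g_x$ is
$$R=\{(t(a_1),\dots,t(a_n)):t\in F(X)\}.$$
This description involves all $|A|^m$ arguments of $t$. We keep only polynomially many.

Let $Z_k=A^k\times\{0,1\}^k$. A *$k$-pattern* is a map $u:X\to Z_k$ of the form
$$u(x)=\big(a_{i_1}(x),\dots,a_{i_k}(x),\ \mathbf 1[x\le c_1],\dots,\mathbf 1[x\le c_k]\big),$$
with $i_1,\dots,i_k\in[n]$ and $c_1,\dots,c_k\in X$. A map from $X$ to a finite set is *$k$-simple* if it factors through a $k$-pattern. We use three immediate facts:

- Post-composition preserves $k$-simplicity.
- Pairing a $k$-simple map with an $l$-simple map gives a $(k+l)$-simple map.
- The indicator of a point is 2-simple.

**Algorithm 1** (the formula $\Phi_k(z_1,\dots,z_n)$).

1. Introduce a variable $y_w$ for each $k$-simple map $w:X\to A$.
2. For each $k$-pattern $u$, add the atom $(y_{c\circ u})_{c\in A^{Z_k}}\in F(Z_k)$.
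3. Add the equalities $z_i=y_{a_i}$, and quantify all $y_w$ existentially.

For $\mathbf A=\mathbb Z_2$, the simple maps include the unit vectors and the prefixes of each row. The atoms then contain the familiar chain of partial sums for a parity check.

### 3.2 From formulas to symmetry-breaking graphs

Let $\mathcal H$ be a graph or hypergraph with coloured nodes and edges, on the nodes $[n]$ together with some *virtual nodes*. It *realises* $G\le S_n$ if its automorphisms preserve $[n]$ and induce exactly $G$ there. A *hidden symmetry* is a nontrivial automorphism that fixes $[n]$ pointwise.

Suppose $G$ has orbits $\Omega_1,\dots,\Omega_t$ of size at most $b$. Identify each orbit with an initial segment of $[b]$, so that $G\le S_b^{\,t}$. Run Algorithm 1 for $\mathbf A=S_b$, and build $\mathcal H$ as follows.

- For each variable $y_w$ and each $p\in[b]$, create a node $(w,p)$ of colour $w$.
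- For each pattern $u$ and each $f\in F(Z_k)$, create a node $(u,f)$ of colour $u$. For all $c$ and $p$, join it to $(c\circ u,f(c)(p))$ by an edge labelled $(c,p)$. The colour of an edge is its set of labels.
- Give each real node $p\in\Omega_i$ the colour $i$, and join it to $(a_i,p)$.

As in ASEN, the model is $x\mapsto h_\theta(x,\mathcal H)$ for a permutation-equivariant base model $h_\theta$. The virtual nodes receive zero features, and the output is read on $[n]$.

## 4 Theoretical Results

All proofs are in Appendix A.

**Theorem 1.** *Let $\mathbf A$ be a finite algebra with few subpowers. There is a $k$, depending only on $\mathbf A$, such that $\Phi_k$ defines the subpower generated by $g_1,\dots,g_m\in A^n$, for all $m,n\ge1$ and all $g_1,\dots,g_m$.*

The formula has at most $(nm)^k$ relational atoms, all over the single relation $F(Z_k)$. It is computable in polynomial time.

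**Corollary 2.** *For a finite constraint language on a finite set, the following are equivalent:*

1. *Its polymorphism algebra has few subpowers.*
2. *Every pp-definable $n$-ary relation has a pp-definition of length $\mathrm{poly}(n)$.*

**Corollary 3.** *For every fixed finite algebra with few subpowers, one can decide in polynomial time whether $g\in A^n$ lies in the subpower generated by $g_1,\dots,g_m$.*

**Exact Symmetry Breaking.** For groups, Theorem 1 removes weaknesses (I) and (II).

**Theorem 4.** *Fix $b$. Given generators of a group $G\le S_n$ with orbits of size at most $b$, one can compute in polynomial time a graph on $n^{O_b(1)}$ nodes that realises $G$. More generally, if $G$ has such a subgroup of index $r$, then $r\,n^{O_b(1)}$ nodes suffice. The resulting model is $G$-equivariant. It is universal among continuous $G$-equivariant functions whenever the base family is universal.*

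The second case covers, for example, every subgroup of $S_b\wr T$ with $|T|$ polynomial, such as translations of a grid combined with permutations inside patches.

**Proposition 5.** *For infinitely many $n$ there is a group $G\le S_n$, with orbits of size at most four, that has the following property. Let $\mathcal H$ be a hypergraph of order $K\geq1$ on $N$ nodes that realises $G$. If the action of $G$ on $[n]$ extends to an action on $\mathcal H$, in particular if $\mathcal H$ has no hidden symmetries, then $N^K\ge2^{n/40}$.*

So colouring tuples by their $G$-orbits cannot give Theorem 4, on any enlarged node set.

**Local-to-Global Results.** Theorem 1 rests on a statement of linear algebra.

A *module* $V$ assigns an abelian group $V(Y)$ to each nonempty finite set $Y$. To each map $\pi:Y'\to Y$ it assigns, functorially, a homomorphism $\pi^*:V(Y)\to V(Y')$. Let $P_Z(Y)$ be the free abelian group on the maps $Y\to Z$. A module is *free* if it is a finite direct sum of modules $P_Z$, and *finitely generated* if it is a quotient of a free module. For free $P$, let $P[k]\le P(X)$ be the span of the $k$-simple basis maps.

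**Theorem 6.** *Let $\cdots\to P_1\to P_0\to V\to0$ be a free resolution of a finitely generated module. For all $i\ge0$ and $k\ge1$ there is a $k'$, independent of $m$, $n$ and the rows, such that every cycle in $P_i[k]$ is the boundary of an element of $P_{i+1}[k']$.*

A cycle in $P_0(X)$ means an element that vanishes in $V(X)$. Thus any linear relation among simple elements has a derivation that uses only simple elements.

Now let $M$ be a covariant functor on nonempty finite sets. An example is $F$, with $(\pi_*t)(c)=t(c\circ\pi)$. A *$k$-local element* of $M$ is a family $h_u\in M(Z)$, indexed by the $k$-simple maps $u:X\to Z$, such that $h_{\pi u}=\pi_*h_u$. We say that $M$ *glues* if for each $k$ there is a $k'\ge k$, independent of $m$, $n$ and the rows, with the following property. For every $k'$-local element $h$ there is $t\in M(X)$ such that $u_*t=h_u$ for all $k$-simple $u$.

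**Theorem 7.** *If $\mathbf A$ has few subpowers, then $F$ glues.*

## 5 Conclusion and Future Directions

One explicit formula defines every subpower of an algebra with few subpowers. For permutation groups with bounded orbits, it gives an exact symmetry-breaking graph of polynomial size.

There are three limitations. The exponent $k$ comes from a Noetherian argument, so it is not explicit, and we do not determine the optimal degree. The method does not treat arbitrary groups with unbounded orbits; solvable groups are the natural next case. Finally, Theorem 4 concerns the symmetry-breaking input. We do not claim that plain message passing detects all the constraints it encodes.

## References

- E. Aichinger, P. Mayr, R. McKenzie. On the number of finite algebraic structures. *J. Eur. Math. Soc.* 16, 2014.
- J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. AMS* 362, 2010.
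- I. Z. Bouwer. Section graphs for finite permutation groups. *J. Combin. Theory* 6, 1969.
- A. Bulatov, P. Mayr, Á. Szendrei. The subpower membership problem for finite algebras with cube terms. *Log. Methods Comput. Sci.* 15, 2019.
- J. Bulín, M. Kompatscher. Polynomial definability in constraint languages with few subpowers. arXiv:2305.01984, 2023.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- R. Freese, R. McKenzie. *Commutator Theory for Congruence Modular Varieties.* Cambridge, 1987.
- M. Furst, J. Hopcroft, E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.
- D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.* 27, 1968.
- A. Goel, D. Lim, H. Lawrence, S. Jegelka, N. Huang. Any-subgroup equivariant networks via symmetry breaking. *ICLR*, 2026.
- P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.* 39, 2010.
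- L. Jaffke, M. de Oliveira Oliveira, H. R. Tiwary. Compressing permutation groups into grammars and polytopes. arXiv:2001.05583, 2020.
- A. Kalampakas. Automatic constraints with few subpowers and graphoid recognition. arXiv:2609.07891, 2026.
- K. Kearnes, Á. Szendrei. Clones of algebras with parallelogram terms. *Int. J. Algebra Comput.* 22, 2012.
- M. Kompatscher. The subpower membership problem of 2-nilpotent algebras. *STACS*, 2024.
- M. Kozik. A finite set of functions with an EXPTIME-complete composition problem. *Theoret. Comput. Sci.* 407, 2008.
- P. Mayr. The subpower membership problem for Mal'cev algebras. *Int. J. Algebra Comput.* 22, 2012.
- R. Nagpal. FI-modules and the cohomology of modular representations of symmetric groups. PhD thesis, Wisconsin–Madison, 2015.
- T. Pirashvili. Dold–Kan type theorem for Γ-groups. *Math. Ann.* 318, 2000.
- S. Sam, A. Snowden. Gröbner methods for representations of combinatorial categories. *J. AMS* 30, 2017.
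- R. Willard. Four unsolved problems in congruence permutable varieties. Lecture, Vanderbilt University, 2007.

## A Proofs

### A.1 Proof of Theorem 6

We use one external fact: *every submodule of a finitely generated module is finitely generated* (Sam and Snowden, 2017, §8.1). In particular, free resolutions exist.

By Yoneda's lemma, a homomorphism $P_Z\to P_{Z'}$ is an integer combination of post-compositions with maps $Z\to Z'$. Hence homomorphisms of free modules preserve the subgroups $P[k]$.

Call a finitely generated module *tame* if it satisfies the conclusion of Theorem 6.

**Lemma 8.** *Tameness does not depend on the resolution. Let $0\to V'\to V\to V''\to0$ be exact, with $V''$ tame. Then $V$ is tame if and only if $V'$ is tame.*

*Proof.* For $i\ge1$, put $O_i^k(V)=H_i(P_\bullet(X)/P_\bullet[k])$. These are derived functors of the additive functor $P\mapsto P(X)/P[k]$ on free modules. So they are independent of the resolution, and they have long exact sequences that are natural in $k$.

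Since $P_\bullet(X)$ resolves $V(X)$, the group $O_{i+1}^k(V)$ consists of the cycles in $P_i[k]$ modulo the boundaries of $P_{i+1}[k]$. Tameness therefore says that each $O_i^k$ maps to zero in some $O_i^{k'}$, uniformly in the rows. This property passes from the outer terms to the middle term of the exact sequences
$$O_i(V')\to O_i(V)\to O_i(V''),\qquad O_{i+1}(V'')\to O_i(V')\to O_i(V).\qquad\square$$

**Difference operators.** A *probe* on $Y$ is a finite family $\Gamma=((y_s,y'_s))_{s\in S}$ of pairs of points, viewed as a directed multigraph. Define
$$\Delta_\Gamma:V(Y)\to V(Y\sqcup S),\qquad \Delta_\Gamma=\sum_\sigma(\pm)\,\sigma^*.$$
The sum runs over the $2^{|S|}$ ways to extend $\mathrm{id}_Y$ to a map $\sigma:Y\sqcup S\to Y$, by choosing $\sigma(s)=y_s$ or $\sigma(s)=y'_s$ for each $s$. Each choice of $y'_s$ contributes a factor $-1$. We say that $\Gamma$ *kills* $v$ if $\Delta_\Gamma v=0$.

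The following rules are immediate from the definition.

- **(P1)** $\Delta_\Gamma\pi^*=(\pi\sqcup\mathrm{id}_S)^*\Delta_{\pi\Gamma}$.
- **(P2)** $\Delta_{\Gamma\sqcup\Gamma'}=\Delta_{\Gamma'}\Delta_\Gamma$. Reversing an edge changes the sign, and a loop kills everything. So if $\Gamma$ kills $v$, so does every probe that contains it as an undirected multigraph.
- **(P3)** If one edge of $\Gamma$ is $(y,y'')$, then $\Delta_\Gamma$ is the sum of the two operators obtained by replacing that edge with $(y,y')$ and with $(y',y'')$.

Write $e\Gamma$ for $e$ copies of $\Gamma$. Write $\Gamma_J$ for the complete graph on the entries of a tuple $J$; repeated entries give loops.

Two points $y,y'$ are *tied on $v$* if $e(y,y')$ kills $v$ for some $e$. This is an equivalence relation: expand $2e(y,y'')$ by (P3), and each term contains $e(y,y')$ or $e(y',y'')$.

A module has *width at most $q$* if there is an $e$ such that $e\Gamma_J$ kills $V(Y)$ for every $Y$ and every $(q+1)$-tuple $J$ in $Y$. By (P1), it suffices to check this on generators. Width at most $0$ means $V=0$. The module $P_Z$ has width at most $|Z|$, because a basis map is killed by any edge on which it is constant. Hence every finitely generated module has finite width.

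**Lemma 9.** *Let $\emptyset\ne W\subseteq Y_0\subseteq Y$, let $e\ge1$, and put $L=e(2|Y_0|+1)$. In every module,*
$$\Delta_{L\Gamma_W}=\sum_{\chi}Q_\chi\quad\text{on }V(Y),$$
*where $\chi$ runs over the retractions $Y_0\to W$. Each $Q_\chi$ is a signed sum of operators $\Delta_\Gamma$ such that $\Gamma$ contains both*

- *$e\Gamma_W$, and*
- *$e(y,c)$ for all $y\in Y_0\setminus W$ and all $c\in W\setminus\{\chi(y)\}$.*

*Proof.* Leave $e$ copies of $\Gamma_W$ untouched. For each $y\in Y_0\setminus W$ and each pair $c\ne c'$ in $W$, reserve $2e$ further copies of $(c,c')$. Expand them through $y$ by (P3). In each resulting term, $y$ is joined at least $e$ times to $c$ or at least $e$ times to $c'$. So at most one point of $W$ is joined to $y$ fewer than $e$ times. Let $\chi(y)$ be that point, or any point of $W$ if there is none. Collect the terms by $\chi$. $\square$

We record one consequence. If $e(y,\chi(y))$ kills $v$ for all $y\in Y_0\setminus W$, then
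$$Q_{\chi'}v=0\ \text{ for }\chi'\ne\chi,\qquad\text{and so}\qquad \Delta_{L\Gamma_W}v=Q_\chi v.\tag{1}$$

**Flat modules.** A module is *$q$-graded* if $V(Y)=\bigoplus_\Pi V_\Pi(Y)$, over the partitions $\Pi$ of $Y$ into at most $q$ blocks, and $\pi^*V_\Pi\subseteq V_{\pi^*\Pi}$. It is *flat* if any two points in the same block of $\Pi$ are tied on every element of $V_\Pi(Y)$.

**Lemma 10.** *Every finitely generated, flat, $q$-graded module is tame.*

*Proof.* A partition $\Pi_Z$ of $Z$ grades $P_Z$, by giving a basis map $u$ the degree $u^*\Pi_Z$. Choose homogeneous generators of $V$ and of the successive kernels. This gives a graded free resolution $P_\bullet$.

*Step 1: cross-effects vanish.* Let $\Pi$ be a partition of a finite set $T$. Let $W$ contain one point of each block, and let $\chi:T\to W$ be the corresponding retraction. For $x\notin W$, let $\epsilon_x$ be pullback along the map that sends $x$ to $\chi(x)$ and fixes all other points. The $\epsilon_x$ are commuting idempotents that preserve the degree $\Pi$. For $Y\subseteq T\setminus W$, put
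$$\delta_Y=\prod_{y\in Y}(1-\epsilon_y).$$

We claim that there is a $d\geq 1$, depending only on $V$, such that $\delta_YV_\Pi(T)=0$ whenever $|Y|=d$.

Let $\Gamma=((y,\chi(y)))_{y\in Y}$. Then $\delta_Y=\tau^*\Delta_\Gamma$, where $\tau$ sends each $y\in Y$ to its new point and fixes the rest of $T$. The group $V_\Pi(T)$ is spanned by elements $\pi^*v$, where $v\in V_{\Pi_Z}(Z)$ is one of finitely many generators and $\pi^*\Pi_Z=\Pi$. Every edge of $\pi\Gamma$ lies inside a block of $\Pi_Z$. For $d$ large, some edge is repeated often enough to kill $v$. The claim follows from (P1).

*Step 2: telescoping.* Let $\zeta\in P_i[k]$ be a cycle. Its homogeneous components are also cycles in $P_i[k]$, so assume that $\zeta$ is nonzero of degree $\Pi$. Choose $W$ and $\chi$ for $(X,\Pi)$ as in Step 1. For every basis map $u$ occurring in $\zeta$, the value $\chi(x)$ is a function of $u(x)$. In particular, $\chi$ is $k$-simple.

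Expand $1=\prod_{x\in X\setminus W}((1-\epsilon_x)+\epsilon_x)$. Group the terms by the first $d$ positions at which $1-\epsilon_x$ is chosen. With all indices in $X\setminus W$, this gives
$$1=\sum_{|Y|<d}\delta_Y\prod_{x\notin Y}\epsilon_x\;+\;\sum_{|Y|=d}\delta_Y\prod_{x\notin Y,\ x<\max Y}\epsilon_x .$$
Applying this to $\zeta$ gives $\zeta=\sum_Y\zeta_Y$, where each $\zeta_Y$ is a cycle of degree $\Pi$. A basis map in $\zeta_Y$ equals $u(x)$ or $u(\chi(x))$, according to the position of $x$ relative to the points of $Y$. Hence $\zeta_Y\in P_i[k+2d]$.

*Step 3: the terms with $|Y|<d$.* Let $\rho:X\to W\cup Y$ fix $Y$ and agree with $\chi$ elsewhere. Then $\zeta_Y=\rho^*\zeta'$ for a cycle $\zeta'\in P_i(W\cup Y)$. By exactness, $\zeta'=\partial\xi$ for some $\xi$. Since $\rho$ is $(k+2d)$-simple, $\zeta_Y$ is the boundary of $\rho^*\xi\in P_{i+1}[k+2d]$.

*Step 4: the terms with $|Y|=d$.* Put $X_0=W\cup Y$, coloured by $\chi$. Consider the category of finite $W$-coloured sets $T$, possibly empty, with colour-preserving maps. For a graded module $P$, let $P^\#(T)$ be the component of $P(T\sqcup X_0)$ whose degree is the partition by colours. The operation $P\mapsto P^\#$ is exact.

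For $P=P_Z$, a basis element of $P^\#(T)$ is a pair $(w,u)$. Here $w:X_0\to Z$ has degree $\Pi|_{X_0}$, and $u:T\to Z$ sends each point of colour $c$ into the block of $w(c)$. So $P_Z^\#$ is a direct sum, over $w$, of representable functors. It is therefore projective.

The operator $\delta_Y$ is a natural idempotent on the complex $P_\bullet^\#$, and $\delta_YV^\#=0$ by Step 1. Thus $\delta_YP^\#_\bullet$ is an exact, bounded-below complex of projectives. It has a natural contracting homotopy $\eta$.

Take $T=X\setminus X_0$. Since $\zeta_Y=\delta_Y\zeta_Y$ is a cycle, $\zeta_Y=\partial\,\eta\delta_Y\zeta_Y$. By Yoneda's lemma, $\eta\delta_Y$ sends a pair $(w,u)$ to a combination of pairs $(w',f\circ u)$. Each such pair is a post-composition of a $(k+2d)$-simple map, altered on at most $q+d$ points. So $k'=k+4d+2q$ works for all terms. $\square$

**Lemma 11.** *Let $V$ be finitely generated, of width at most $q\ge1$. There is a homomorphism $\iota:V\to V^+$ to a finitely generated, flat, $q$-graded module, whose kernel and cokernel have width at most $q-1$.*

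*Proof.* *Step 1: add reference points.* Let $W$ be a new set of $q$ points, and let $S_L$ be the edge set of $L\Gamma_W$. Define a module
$$U(Y)=\varinjlim_L V(Y\sqcup W\sqcup S_L),$$
with transition maps $\Delta_{\Gamma_W}$. For $\chi:Y\to W$, let $U_\chi(Y)$ consist of the classes having a representative on which each $y\in Y$ is tied to $\chi(y)$. The transition maps preserve this property. By (P1), $\pi^*U_\chi\subseteq U_{\chi\pi}$. We claim that
$$U(Y)=\bigoplus_{\chi:Y\to W}U_\chi(Y).$$

Let $v$ be a representative. Apply Lemma 9 with $Y_0=Y\sqcup W$, and with $e$ witnessing the width of $V$. The class of $v$ equals the class of $\sum_\chi Q_\chi v$. Adding $e(y,\chi(y))$ to any probe in $Q_\chi$ gives a probe that contains $e\Gamma_{W\cup\{y\}}$, and this kills $v$. So $Q_\chi v$ represents an element of $U_\chi(Y)$.

For directness, suppose $\sum_\chi v_\chi=0$ at some stage of the limit, where $y$ is tied to $\chi(y)$ on $v_\chi$ for all $y$. Apply Lemma 9 with $e$ large. By (1),
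$$\Delta_{L\Gamma_W}v_\chi=Q_\chi v_\chi=Q_\chi\sum_{\chi'}v_{\chi'}=0 .$$
So each $v_\chi$ vanishes in the limit, which proves the claim.

Grade $U$ by the partition of $Y$ into the fibres of $\chi$. Then $U$ is $q$-graded. It is flat because being tied is transitive.

*Step 2: place the reference points in all possible ways.* Define
$$\tilde V(Y)=\prod_{J:W\to Y}U(Y),\qquad(\pi^*f)_{J}=\pi^*(f_{\pi J}).$$
This module inherits the grading of $U$.

It is also flat. Let $f$ be homogeneous, let $y,y'$ lie in one block, and suppose $e(y,y')$ kills every $f_J$. Let $\Gamma=(e+q)(y,y')$, with edge set $S$. For $J:W\to Y\sqcup S$ we have
$$(\Delta_\Gamma f)_J=\sum_\sigma\pm\,\sigma^*f_{\sigma J}.$$
Fix the values of $\sigma$ on the at most $q$ points of $S\cap J(W)$. This fixes $\sigma J$. The sum over the remaining values is, up to sign, a pullback of $\Delta_{e'(y,y')}f_{\sigma J}$ with $e'\ge e$. So it is zero.

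Define $\iota:V\to\tilde V$ by letting $\iota(v)_J$ be the class of $(\mathrm{id}_Y,J)^*v\in V(Y\sqcup W)$. This is a homomorphism of modules. Take finitely many generators $v$ of $V$, and let $V^+$ be generated by the homogeneous components $v_\Pi$ of the elements $\iota(v)$. Then $V^+$ is finitely generated, flat and $q$-graded, and it contains $\iota(V)$.

*Step 3: the kernel.* Suppose $\iota(v)=0$. For each $J$, some $L\Gamma_W$ kills $(\mathrm{id},J)^*v$. Pullback along a surjection is injective, because surjections have sections. So (P1) shows that $L\Gamma_J$ kills $v$. The kernel is finitely generated, so one $L$ works for all its generators and all $q$-tuples $J$. Hence it has width at most $q-1$.

*Step 4: the cokernel.* Let $v\in V(Z)$ be one of the chosen generators, and let $J$ be a $q$-tuple in $Z$. Choose $e$ to witness flatness for all components of $\iota(v)$. It suffices to show that $\Delta_{L\Gamma_J}v_\Pi$ lies in the image of $\iota$ for $L=e(2|Z|+1)$.

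If two entries of $J$ lie in one block of $\Pi$, this element is zero.

Otherwise $J$ meets every block of $\Pi$ exactly once, so $\Pi$ corresponds to a retraction $\chi:Z\to J$. Apply Lemma 9 to $J\subseteq Z$. By (1), $\Delta_{L\Gamma_J}v_\Pi=Q_\chi v_\Pi$.

We claim that $Q_\chi v_{\Pi'}=0$ for every $\Pi'\ne\Pi$. If two entries of $J$ share a block of $\Pi'$, then $e\Gamma_J$ kills $v_{\Pi'}$. If not, then $\Pi'$ has exactly $q$ blocks and corresponds to a different retraction, so (1) applies. Therefore
$$\Delta_{L\Gamma_J}v_\Pi=Q_\chi\,\iota(v)=\iota(Q_\chi v).\qquad\square$$

*Proof of Theorem 6.* Induct on the width; width $0$ is trivial. In Lemma 11, the kernel and cokernel are tame by induction, and $V^+$ is tame by Lemma 10. Lemma 8 shows first that $\iota(V)$ is tame, and then that $V$ is tame. $\square$

### A.2 Proof of Theorem 7

We first dualise Theorem 6.

**Lemma 12.** *Let $B$ be a nonempty finite set and $L$ a finite abelian group. Let $M(Z)$ be a group of functions $B^Z\to L$ for each $Z$, and suppose these groups are closed under the maps $\pi_*$. Then $M$ glues.*

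*Proof.* Put $V(Z)=\mathrm{Hom}(M(Z),\mathbb Q/\mathbb Z)$. This module is generated by the finitely many elements $s\mapsto\lambda(s(\mathrm{id}_B))$ of $V(B)$, where $\lambda$ is a character of $L$. Take a free resolution of $V$, and let $k'\ge k$ be given by Theorem 6 for $i=0$.

Let $h$ be a $k'$-local element. Define a homomorphism $\varphi:P_0[k']\to\mathbb Q/\mathbb Z$ as follows. For a basis map $u$ in the summand belonging to a generator $v$, put $\varphi(u)=v(h_u)$.

The boundary of a $k'$-simple basis map $u$ of $P_1$ has the form $\sum_jn_j\,(\pi_j\circ u)$, where $\sum_jn_j\pi_j^*v_j=0$. Its value under $\varphi$ is
$$\sum_jn_j\,v_j(\pi_{j*}h_u)=\Big(\sum_jn_j\pi_j^*v_j\Big)(h_u)=0 .$$
By Theorem 6, $\varphi$ therefore vanishes on the kernel of $P_0[k]\to V(X)$. So it induces a character of the image, which extends to $V(X)$. By duality, this extension is evaluation at some $t\in M(X)$.

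Now let $u:X\to Z$ be $k$-simple. For each generator $v$ and each map $\pi$ from $Z$ to its domain,
$$(\pi^*v)(u_*t)=\varphi(\pi\circ u)=v(h_{\pi u})=(\pi^*v)(h_u).$$
The elements $\pi^*v$ span $V(Z)$, so $u_*t=h_u$. $\square$

We use the following published facts about a finite algebra $\mathbf A$ with few subpowers.

**(F1)** (Berman et al., 2010.) The algebra has an edge term, which is idempotent. It generates a congruence modular variety. Each subpower in $A^n$ has a generating set of size $\mathrm{poly}(n)$.

**(F2)** (Kearnes and Szendrei, 2012, Theorem 3.5.) For some $\ell\ge3$ there is a term $\mathsf p$ with $3+\ell$ arguments such that
$$\mathsf p(x,x,y;\ z,y,\dots,y)=y,\qquad \mathsf p(y,x,x;\ y,\dots,y,z,y,\dots,y)=y .$$
In the second identity, $z$ may occupy any of the places $2,\dots,\ell$ after the semicolon.

**(F3)** (Freese and McKenzie, 1987, Chapters 4 and 5.) In a congruence modular variety, $[\alpha,\beta]\le\alpha\wedge\beta$, and surjective homomorphisms preserve commutators. There is a term $\mathsf d$ with $\mathsf d(x,x,y)=y$. If $\mu$ is an abelian congruence, then $\mathsf d(x,y,y)=x$ whenever $x\mathrel\mu y$. Moreover, each class $[z]_\mu$ is an abelian group with zero $z$ and sum $\mathsf d(x,z,y)$.

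Let $\mathcal K$ be a family of quotients of subalgebras of $\mathbf A$, taken up to isomorphism and closed under subalgebras and quotients. Let $F_{\mathcal K}(Z)$ be the set of terms in the variables $Z$, modulo equality on all members of $\mathcal K$. We prove by induction on $|\mathcal K|$ that $F_{\mathcal K}$ glues. The largest family gives $F$, and the family containing only the one-element algebra is trivial.

Let $\mathbf B$ be a largest member of $\mathcal K$, and put $\mathcal K'=\mathcal K\setminus\{\mathbf B\}$. If $\mathbf B$ is not subdirectly irreducible, it embeds in a product of proper quotients, so $F_{\mathcal K}=F_{\mathcal K'}$. Otherwise, let $\mu$ be its least nonzero congruence. Note that $\mathbf B/\mu\in\mathcal K'$.

**Case 1: $\mu$ is abelian.** Take a new variable $z$, and put
$$M(Z)=\{s\in F_{\mathcal K}(Z\sqcup\{z\}):\ s=z\text{ on }\mathcal K'\}.$$
An element of $M(Z)$ is determined by its function on $\mathbf B$, and its values there lie in the $\mu$-class of the last argument. So $M(Z)$ is a set of functions $B^Z\to L$, where $L=\prod_{z\in B}[z]_\mu$. It contains the zero function $z$ and is closed under the sum $\mathsf d(s,z,s')$. Being finite, it is a group. By Lemma 12, $M$ glues.

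Given $k$, choose $k'$ for $M$ at level $k$. Then choose $k''$ for $F_{\mathcal K'}$ at level $k'$. Let $h$ be a $k''$-local element of $F_{\mathcal K}$. There is a term $t$ such that $u_*t=h_u$ on $\mathcal K'$ for all $k'$-simple $u$. The terms
$$s_u=\mathsf d(h_u,\,u_*t,\,z)$$
then form a $k'$-local element of $M$. So there is $s\in M(X)$ with $u_*s=s_u$ for all $k$-simple $u$.

Let $t'$ be obtained from $s$ by substituting $t$ for $z$. For $k$-simple $u$,
$$u_*t'=\mathsf d(h_u,u_*t,u_*t).$$
On $\mathcal K'$ this equals $h_u$, since all three arguments agree. On $\mathbf B$ it equals $h_u$ by (F3), since the values of $h_u$ and $u_*t$ are congruent modulo $\mu$. Thus $F_{\mathcal K}$ glues.

**Case 2: $\mu$ is not abelian.** Given $k$, choose $k'\ge\ell k$ that works for $F_{\mathcal K'}$ at level $k$. Let $h$ be a $k'$-local element of $F_{\mathcal K}$.

List all pairs $(\mathbf C_i,w_i)$ such that $\mathbf C_i\in\mathcal K$ and $w_i:X\to C_i$ is a $k$-simple map whose image generates $\mathbf C_i$. Put $v_i=h_{w_i}(\mathrm{id}_{C_i})$. For $k$-simple $u$ we have $h_u(c)=h_{c\circ u}(\mathrm{id})$. So it suffices to show that the tuple $v$ lies in
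$$E=\{(t(w_i))_i:\ t\in F_{\mathcal K}(X)\},$$
which is a subdirect product of the $\mathbf C_i$.

Suppose it does not. Restrict $E$ and $v$ to a minimal set $I$ of coordinates on which $v\notin E$.

First, $|I|>\ell$. Otherwise the joint map $u=(w_i)_{i\in I}$, viewed as a map onto its image, is $\ell k$-simple. For a section $\sigma$ of $u$, the term $t=\sigma_*h_u$ satisfies $u_*t=h_u$, and so $v\in E$.

By minimality, for each $i\in I$ there is $v^{(i)}\in E$ that differs from $v$ only in coordinate $i$. Let $D\supseteq E$ be a maximal subalgebra of $\prod_{i\in I}\mathbf C_i$ that omits $v$.

*The parallelogram property.* Single out any coordinate, call it $1$, and write tuples as $(x,r)$. We claim that
$$(x,r),\ (y,r),\ (x,r')\in D\quad\Longrightarrow\quad(y,r')\in D.\tag{2}$$
If this fails, maximality gives a term that produces $v=(v_1,v')$ from $(y,r')$ and some elements of $D$. Apply the same term with $(x,r)$, $(y,r)$ and $(x,r')$ in place of $(y,r')$. This gives elements $(\bar x,\bar r)$, $(v_1,\bar r)$ and $(\bar x,v')$ of $D$. By (F2), checked in each coordinate,
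$$v=\mathsf p\big((\bar x,v'),\ (\bar x,\bar r),\ (v_1,\bar r);\ v^{(1)},\dots,v^{(\ell)}\big)\in D .$$
This contradiction proves (2).

Let $x\mathrel{\theta_i}y$ mean that two tuples of $D$ have $i$-th entries $x$ and $y$ and agree elsewhere. By (2), $\theta_i$ is a congruence of $\mathbf C_i$, and $D$ is closed under replacing an $i$-th entry by a $\theta_i$-related one. Let $\bar D$ be the image of $D$ in $\prod_i\mathbf C_i/\theta_i$. The image of $v$ is not in $\bar D$. Also, no two distinct tuples of $\bar D$ differ in just one coordinate.

*No quotient $\mathbf C_i/\theta_i$ is isomorphic to $\mathbf B$.* Take $i=1$. For $j=2,3$, let $\gamma_j$ be the congruence of $\bar D$ given by agreement outside $\{1,j\}$. Then $\gamma_2\wedge\gamma_3=0$, so $[\gamma_2,\gamma_3]=0$.

The images of $v^{(1)}$ and $v^{(j)}$ are $\gamma_j$-related, and they have different first entries. So $\gamma_2$ and $\gamma_3$ project to nonzero congruences of $\mathbf C_1/\theta_1$. By (F3), the commutator of these two congruences is zero. In $\mathbf B$ both would contain $\mu$, which would make $\mu$ abelian.

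Hence all the $\mathbf C_i/\theta_i$ lie in $\mathcal K'$. By induction, there is a term $t$ with $t(w_i)\mathrel{\theta_i}v_i$ for all $i\in I$. Since $(t(w_i))_i\in D$, changing one entry at a time gives $v\in D$. This contradiction completes the proof. $\square$

### A.3 Proofs of Theorem 1 and Corollaries 2 and 3

*Proof of Theorem 1.* Let $k$ be the level that Theorem 7 provides for gluing on 1-simple maps.

For any term $t$, the assignment $y_w=t(w)$ satisfies all the atoms. So every tuple of $R$ satisfies $\Phi_k$.

Conversely, let $(y_w)$ satisfy the atoms. For a $k$-simple map $u:X\to Z$, define $h_u(c)=y_{c\circ u}$ for $c\in A^Z$. Then $h_{\pi u}=\pi_*h_u$. If $u$ is a pattern, its atom says that $h_u$ is a term operation. Every $k$-simple map factors through a pattern, so $h$ is a $k$-local element of $F$. The rows are 1-simple. Hence there is a term $t$ with $t(a_i)=h_{a_i}(\mathrm{id}_A)=y_{a_i}$ for all $i$, and so $(y_{a_i})_i\in R$. $\square$

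*Proof of Corollary 2.* The pp-definable relations are exactly the subpowers of the polymorphism algebra (Geiger, 1968).

Assume few subpowers. By (F1), a nonempty $n$-ary relation has $\mathrm{poly}(n)$ generators. Apply Theorem 1, and replace each atom by one fixed pp-definition of $F(Z_k)$. The empty relation, if it is definable, is defined by one fixed false sentence.

Conversely, there are only $2^{\mathrm{poly}(n)}$ formulas of polynomial length. $\square$

*Proof of Corollary 3.* Add the constraints $y_{a_i}=g(i)$ to the atoms of $\Phi_k$. By Theorem 1, this instance is satisfiable exactly when $g\in R$. Its constraint language consists of $F(Z_k)$ and the singletons, and all of these are preserved by the edge term. Constraint satisfaction over a fixed finite language with an edge polymorphism is in P (Idziak et al., 2010). $\square$

### A.4 Proof of Theorem 4

Reduce the generating set to at most $n^2$ elements (Furst et al., 1980). The group $S_b$ has few subpowers, so take $k$ from Theorem 1. The graph of Section 3.2 then has polynomial size.

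An automorphism preserves colours, so it acts on the nodes $(w,\cdot)$ by some $\sigma_w\in S_b$. Suppose it maps $(u,1)$ to $(u,f)$. Following the edge labelled $(c,p)$ gives $\sigma_{c\circ u}(p)=f(c)(p)$ for all $c$ and $p$. So $(\sigma_w)$ satisfies every atom, and $(\sigma_{a_i})_i\in G$ by Theorem 1. The edges at the real nodes force the automorphism to act on $[n]$ by this element.

Conversely, every $g\in G$ comes from a solution $(\sigma_w)$. It extends to the automorphism
$$(w,p)\mapsto(w,\sigma_w(p)),\qquad(u,f)\mapsto\big(u,(\sigma_{c\circ u})_c\cdot f\big).$$

Now let $G=\bigsqcup_{j=1}^rg_jG_0$ with $g_1=1$, and let $\mathcal H_0$ realise $G_0$. Take $r$ copies of $\mathcal H_0$, and join all nodes of each copy to a hub for that copy. Add $n$ new real nodes, and join node $p$ of the $j$-th copy to the real node $g_j(p)$. The hubs share one new colour, and the new real nodes share another.

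An automorphism that maps copy $1$ to copy $j$ acts on the real nodes by an element of $g_jG_0$. Conversely, given $g\in G$, write $gg_j=g_{j'}\gamma_j$ with $\gamma_j\in G_0$. Mapping copy $j$ to copy $j'$ by a lift of $\gamma_j$ extends $g$ to an automorphism.

The model is equivariant because each $g\in G$ lifts to an automorphism of $\mathcal H$. For universality, extend a continuous $G$-equivariant function by ignoring the virtual inputs and returning zero on the virtual nodes. This extension is $\mathrm{Aut}(\mathcal H)$-equivariant. By Theorem 2 of Goel et al. (2026), a universal base family with input $\mathcal H$ approximates it on compact invariant domains. $\square$

### A.5 Proof of Proposition 5

Let $t$ be large and even. For a code $C\le\mathbb F_2^t$ and $I\subseteq[t]$, let $C_I$ be the subcode supported in $I$.

Choose $C$ uniformly among the codes of dimension $t/2$, and fix $I$ with $|I|\le t/2$. There are at most $4\cdot2^{s(|I|-s)}$ subspaces of dimension $s$ supported in $I$. Each lies in $C$ with probability at most $2^{-st/2}$. Hence $\Pr[\dim C_I\ge s]\le4\cdot2^{-s^2}$, and the same bound holds for $C^\perp$.

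By a union bound with $s=\lceil2\sqrt t\rceil$, we can fix $C$ so that $C_I$ and $(C^\perp)_I$ have dimension at most $2\sqrt t$ for all such $I$. The pairing $\sum_{i\in I}x_iy_i$ between $C$ and $C^\perp$ then has rank
$$\rho(I)=|I|-\dim C_I-\dim(C^\perp)_I\ \ge\ |I|-4\sqrt t .$$

Write the dihedral group of order eight as $\mathbb F_2^3$, with product
$$(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'+xy').$$
Let its $t$-th power act on $n=4t$ points, one square for each factor. Put
$$G=\Big\{(x,y,z):\ x\in C,\ y\in C^\perp,\ \textstyle\sum_iz_i=0\Big\}.$$
This is a subgroup, because $C$ and $C^\perp$ are orthogonal.

The subgroup $Z=\{(0,0,z)\in G\}$ is central. Its characters are $\lambda_I(z)=(-1)^{\sum_{i\in I}z_i}$, with $I$ determined up to complement. In a representation on which $Z$ acts by $\lambda_I$, the elements $(x,0,0)$ and $(0,y,0)$ supply $\rho(I)$ anticommuting pairs of involutions, and different pairs commute. So such a representation has dimension at least $2^{\rho(I)}$.

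Suppose that $G$ acts on $\mathcal H$ and that $N^K<2^{t/10}$. Let $\mathcal O$ be an orbit on nodes or on $K$-tuples. Let $\Lambda_{\mathcal O}$ be the group of characters of $Z$ that are trivial on the kernel of its action on $\mathcal O$. Each of these characters occurs in $\mathbb C^{\mathcal O}$. So each is $\lambda_I$ for a unique $I$ with $|I|<t/10+4\sqrt t<t/6$.

The symmetric difference of two such sets has size less than $t/3$. It is therefore the small representative of the product of the two characters. It follows that $\lambda_I\mapsto(-1)^{\mathbf 1[1\in I]}$ is a character of $\Lambda_{\mathcal O}$. By duality, it is evaluation at some $z_{\mathcal O}\in Z$, and the action of $z_{\mathcal O}$ on $\mathcal O$ is uniquely determined.

Define a permutation $\tau$ of the nodes by applying $z_{\mathcal O}$ on each node orbit $\mathcal O$. If an orbit $\mathcal O'$ of $K$-tuples projects onto $\mathcal O$, then $\Lambda_{\mathcal O}\le\Lambda_{\mathcal O'}$. So $z_{\mathcal O'}$ acts on $\mathcal O$ as $z_{\mathcal O}$ does. Thus $\tau$ preserves every $G$-orbit on $K$-tuples, and it is an automorphism of $\mathcal H$.

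For an orbit inside the $i$-th square, $\Lambda_{\mathcal O}=\{1,\lambda_{\{i\}}\}$. Hence $\tau$ acts on $[n]$ as $(0,0,e_1)$, which is not in $G$. This contradicts the assumption that $\mathcal H$ realises $G$. Therefore $N^K\ge2^{t/10}=2^{n/40}$. $\square$
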